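# Timers Compete with Clairvoyance in Cache Networks. The Case of Independent Stationary Requests and Symmetric Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A given network of TTL caches can be analyzed exactly, but this does not tell where objects should be cached, nor how much is lost by relying on timers. This paper compares timers with the clairvoyant optimum in arbitrary networks with symmetric link costs and instantaneous transfers, whose nodes receive independent stationary request streams. The main result is that cooperating timers, tuned to the streams' void probabilities and given $1+\varepsilon$ times the clairvoyant's average memory budget at each node, need at most $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ times its traffic budget. The constant depends on neither the network nor the streams. Both the independence and the extra memory are necessary. When storage has the same price at all nodes, an eviction rule that uses no statistics comes within a factor 6 of the optimal storage-plus-traffic cost. Ordinary TTL caches at the requesting nodes, backed by permanent replicas, come within a factor 10.

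## 1. Introduction

A Time-to-Live (TTL) cache keeps an object while a timer attached to it is running, so a network of such caches can be studied one object at a time. Berger, Gland, Singla and Ciucu [4] analyzed these networks exactly, describing evictions by stopping times and request streams by Markov arrival processes (MAPs). The application they propose is design. They ask whether the reported effectiveness of caching at the edge [12] persists in other topologies and under mixed policies, and they close with the problem of cache placement in large heterogeneous networks.

Two obstacles separate exact analysis from these questions. Its state space grows exponentially, so it can evaluate a few small designs but cannot search among large ones. It also compares timer-based designs only with each other. It does not bound what is achievable by an algorithm that moves copies freely between nodes, or that knows the future.

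In this paper we compare timers directly with such a *clairvoyant* algorithm. The topology is arbitrary, link costs are symmetric, and transfers are instantaneous. Object transfers are charged and control messages are not. The nodes receive independent stationary request streams, which need not be renewal, Markovian or ergodic.

We give two methods. The first applies when storage has the same price everywhere. It yields a stopping-time policy that needs no statistics, has an explicit occupancy formula, and costs at most 6 times the optimum (Theorem 1). It also answers the edge caching question up to a constant. Fixed TTLs at the requesting nodes, together with permanent replicas, cost at most 10 times the optimum (Corollary 1).

The second method applies to heterogeneous networks and gives our main result (Theorem 3). Suppose a clairvoyant meets an average memory budget $M_i$ at each node $i$ and a traffic budget $W_0$. Then cooperating timers, tuned to the request statistics, meet the budgets

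$$(1+\varepsilon)M_i\ \text{ at each node},\qquad O\big(\varepsilon^{-1}\log^3(1/\varepsilon)\big)\,W_0 .$$

This is a stochastic network counterpart of the Sleator–Tarjan theorem for one cache [22]. For independently requested objects it extends to hard capacities, with an additive term that decays exponentially in the smallest capacity (Corollary 2). The traffic factor must grow at least like $\log(1/\varepsilon)$, and without independence it can grow with the network whatever the memory factor (Proposition 1).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 treat homogeneous and heterogeneous networks, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. Cache Models and Related Work

Three TTL policies are studied in [4]. Policy $\mathcal R$ restarts the timer at each request, policy $\Sigma$ restarts it at each miss, and $\min(\Sigma,\mathcal R)$ runs one timer of each kind. Our benchmark covers every combination of these, as well as capacity-driven policies such as LRU. Our own policies depend only on the time since the last request at each node, as $\mathcal R$ does, but a node may consult the timers of other nodes.

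Lines of TTL caches were analyzed by Fofack *et al.* [13]. Timers have been optimized for utility by Dehghan *et al.* [10], and in hierarchies by Elsayed *et al.* [11], who turn to machine learning once the exact model becomes intractable. Carrasco *et al.* [5] show that timers are asymptotically optimal among causal policies for one cache with monotone hazard rates. For static demands, Baev *et al.* [3] approximate the best fixed placement in a metric network within a constant factor.

Comparisons with a clairvoyant have mostly been made for adversarial requests. For one cache, LRU with $1+\varepsilon$ times the memory is $O(1/\varepsilon)$-competitive [22]. For general networks, Awerbuch *et al.* [1] obtain a polylogarithmic ratio with polylogarithmically larger caches. For hierarchies, Li *et al.* [19] obtain a constant ratio with a memory factor linear in the depth, and prove that no constant memory factor suffices. With storage prices in place of capacities, the ratio is unbounded already on a line [8, 18].

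Stochastic inputs are known to give constant ratios for online Steiner tree with i.i.d. terminals (Garg *et al.* [14]) and for multi-level aggregation with Poisson arrivals (Mari *et al.* [20]). They do not do so for $k$-server without extra resources [9]. We know of no earlier constant guarantee against a clairvoyant for general cache networks with stationary requests.

Several of our tools are borrowed. Packing disjoint regions to bound the optimum is standard for Steiner problems [15, 18]. Fixing replicas from an independent sample follows [14, 16]. The radii and hubs of Section 5 adapt Mettu and Plaxton [21], and the passage from prices to budgets is a separation argument in the manner of [6]. We also use a theorem of Censor-Hillel *et al.* [7] and the diamond graphs of Imase and Waxman [17].

## 3. Roadmap

We consider a single object until Corollary 2.

**Definition 1 (Network and Requests).** A network is a finite metric space $(V\cup\{o\},d)$, for instance the shortest-path metric of an undirected graph. The $n$ nodes of $V$ can cache the object, and the origin $o$ always stores it. The requests at $i\in V$ form a simple stationary point process $N_i$ on $\mathbb R$ of finite, possibly zero, intensity. The processes $N_i$ are independent.

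A request is written $x=(i,t)$, and its *gap* $g_x$ is the time since the previous request at $i$. The *age* $A_i(t)$ is the time since the last request at $i$ in $(-\infty,t]$, and we set $A_o=0$. The *residual time* is the time until the next request. The *rate* of a sum over requests is its expectation per unit time.

Let $v_i(s)=\mathbb P(N_i(0,s]=0)$ be the void probability, with $v_i(s)=1$ for $s\le0$, and let $h_i=1-v_i$. Let $\nu_i(s)$ be the rate of requests at $i$ whose gap exceeds $s$. It is nonincreasing, and the Palm inversion formula [2] gives

$$h_i(s)=\int_0^s\nu_i(u)\,du. \tag{1}$$

Both the age and the residual time have distribution function $h_i$. By independence, conditionally on $N_i$, the other processes have their stationary laws when seen from any time determined by $N_i$.

**Definition 2 (Schedule).** A schedule specifies a piecewise constant, right-continuous set $C(t)\ni o$ of nodes storing the object, for $t\ge0$, with $C(0)$ arbitrary. It acts at a locally finite set of instants that includes the request times. At such an instant it performs a finite sequence of transfers, each from a node that has a copy. Afterwards any requesting node must have a copy, and copies may then be discarded. A transfer from $u$ to $z$ has length $d(u,z)$.

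A schedule may be randomized and may depend on all past and future requests. It is *online* if its actions up to any time depend only on the requests up to that time and on independent randomness.

**Definition 3 (Occupancy, Traffic, Cost).** The occupancy of $i$ and the traffic are

$$\pi_i=\lim_{t\to\infty}\frac1t\,\mathbb E\int_0^t 1_{\{i\in C(s)\}}\,ds,\qquad W=\lim_{t\to\infty}\frac1t\,\mathbb E\big[\text{length of the transfers in }(0,t]\big].$$

Given storage prices $c_i>0$, with $c_o=0$, the cost is $J=c\cdot\pi+W$.

Our policies are stationary, so their limits exist. For the schedule we compare with, whose quantities carry a star, limits may be taken along any sequence of horizons, passing to a subsequence when needed. Every argument looks only a bounded time before or after a request. The ends of a horizon therefore contribute $O(1)$, which we ignore.

To locate the cost of a schedule, join every two nodes $u,z$ by a segment of length $d(u,z)$. The path metric of the resulting space $X$ extends $d$, and $B(i,r)$ denotes a closed ball in $X$. The starred schedule defines a measure $\mu$ on $X\times(0,\infty)$. Storage at $z$ contributes $c_z\,dt$ at $z$, and a transfer contributes the length measure on its segment at its instant. The expected mass of $\mu$ per unit time is $J^*$.

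**Lemma 1 (Tracing a Copy).** *Let $(i,t)$ be a request and $0\le s<t$. If $C^*(s)$ has no node in $B(i,r)$, then $\mu\big(B(i,r)\times(s,t]\big)\ge r$.*

*Proof.* Follow the copy that serves the request back to time $s$. This gives a walk along distinct transfers made in $(s,t]$ that starts at $i$ and leaves the ball. ∎

For homogeneous networks our objective is to bound $J$ by a small multiple of $J^*$. For heterogeneous networks we bound storage and traffic separately, with a storage factor close to one. Having such a bound for all prices lets us control every $\pi_i$ at once.

## 4. Homogeneous Cache Networks

In this section all nodes of $V$ have the same price. After dividing distances by it, we may take it to be 1.

### 4.1 A Policy Driven by a Stopping Time

**Definition 4 (Cone Policy).** Node $i\in V$ stores the object at time $t$ if and only if

$$A_i(t)<A_j(t)+2d(i,j)\qquad\text{for all }j\in V\cup\{o\},\ j\ne i. \tag{2}$$

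A request is served from the nearest copy.

Condition (2) holds just after a request at $i$. Once it fails, it keeps failing until the next request at $i$. Thus a copy refreshed at time $t$ is evicted at time $t+2d(i,o)$, or earlier at the first request $(j,s)$ with $j\neq i$ and $s-t\ge2d(i,j)$. The only transfers are those that serve requests.

**Lemma 2 (Cache Metrics).** *Under the cone policy,*

$$\pi_i=\int_0^{2d(i,o)}\nu_i(b)\prod_{j\in V\setminus\{i\}}v_j\big(b-2d(i,j)\big)\,db. \tag{3}$$

*Moreover $W\le S/2$, where $S=\sum_i\pi_i$.*

*Proof.* The ages are independent and $A_i$ has density $\nu_i$, which gives (3). We next show that at all times

$$2\,d\big(i,C(t)\big)\le\min_{j\in V\cup\{o\}}\big(A_j(t)+2d(i,j)\big). \tag{4}$$

Take a minimizer $j$ of smallest age. If $j\notin C(t)$, then some $l\ne j$ has $A_l+2d(j,l)\le A_j$. By the triangle inequality $l$ is a minimizer of smaller age, a contradiction. This proves (4).

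Let $\Phi_x$ be the right side of (4) just before a request $x$ at $i$. Then $\Phi_x>b$ exactly when $g_x>b$, $2d(i,o)>b$, and $A_j>b-2d(i,j)$ for all $j\in V\setminus\{i\}$. Integrating over $b$ shows that the sum of $\Phi_x$ over the requests at $i$ has rate $\pi_i$. Each request costs at most $\Phi_x/2$. ∎

### 4.2 Comparison with the Optimum

**Theorem 1 (Equal Prices).** *With equal storage prices, every schedule has $J^*\ge S/4$. Hence the cone policy has $J\le6J^*$.*

*Proof.* For a request $x=(i,t)$ define

$$a_x=\min\Big\{g_x,\ d(i,o),\ \tfrac12\inf_{(j,s)}\big(d(i,j)+|s-t|\big)\Big\},$$

where the infimum is over the requests at other nodes. Let

$$D_x=\{(z,s):\ s\le t,\ d(i,z)+t-s<a_x\}.$$

These regions are disjoint. For two requests at the same node this follows from $a_x\le g_x$. For requests at different nodes it follows from the triangle inequality.

Follow the copy serving $x$ backwards until it reaches the origin or time 0. For $t\ge d(i,o)$ this path leaves $D_x$. Inside $D_x$, the quantity $d(i,z)+t-s$ increases by at most the cost of the part traversed. Hence $\mu(D_x)\ge a_x$.

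The requests at $i$ with $a_x>a$ have rate $\nu_i(a)\prod_{j\ne i}v_j(4a-2d(i,j))$ for $a<d(i,o)$. Therefore

$$J^*\ge\sum_i\int_0^{d(i,o)}\nu_i(a)\prod_{j\ne i}v_j\big(4a-2d(i,j)\big)\,da\ge\frac S4,$$

where we substituted $b=4a$ and used $\nu_i(b/4)\ge\nu_i(b)$. Lemma 2 gives $J\le3S/2$. ∎

At a small further loss, the nodes need not cooperate.

**Corollary 1 (Edge Caching).** *With equal storage prices, there is a set $F\ni o$ for which the following design costs at most $10J^*$, for every schedule. The nodes of $F$ store the object permanently. Every other requesting node $i$ runs policy $\mathcal R$ with the fixed TTL $2d(i,F)$ and sends its misses to the nearest node of $F$.*

*Proof.* Draw an independent copy $(A'_j)$ of the ages, and let $F$ be the set stored by the cone policy at these ages. The replicas have expected cost $S$.

Given $F$, put $r=d(i,F)$. The $\mathcal R$ cache at $i$ has occupancy $h_i(2r)$ and traffic $r\,\nu_i(2r)\le h_i(2r)/2$. By (4),

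$$2r\le\Psi_i:=\min_{j\in V\cup\{o\},\,j\ne i}\big(A'_j+2d(i,j)\big).$$

By (1) and (3), $\mathbb E\,h_i(\Psi_i)=\pi_i$. The expected cost is thus at most $S+3S/2$. Some $F$ attains this bound, and $5S/2\le10J^*$. ∎

This design is a feedforward network in the sense of [4], with TTL $0$ or $\infty$ at every node that receives no external requests. No choice of policies at those nodes can improve its cost by more than a factor 10.

## 5. Heterogeneous Cache Networks

With unequal prices, an idle copy should move to cheaper storage before it is evicted. In addition, a storage factor close to one requires nearby nodes to share copies. Our policy moves copies outwards over geometrically growing distances and keeps only those that are not redundant.

### 5.1 The Ladder Policy

Fix prices $c_i>0$ and $\delta\in(0,1/8]$, and set

$$\Lambda=\lceil\ln(1/\delta)\rceil\ge3,\qquad K=8\Lambda/\delta.$$

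Multiply distances and prices by a common factor so that the smallest distance between distinct nodes is 8.

For $i\in V$ and a *level* $k\ge0$, let $z_{i,k}$ be a cheapest node in $B(i,2^k)$ and let $p_{i,k}$ be its price. Define

$$T_{i,k}=\frac{2^k}{K\,p_{i,k}},\qquad \Gamma_{i,k}=\sum_{j\in V\cap B(i,2^k)}h_j(T_{i,k}).$$

Both are set to $\infty$ when the ball contains $o$, and $T_{i,-1}=0$. The quantity $\Gamma_{i,k}$ is the expected number of nodes in the ball that issue a request during a window of length $T_{i,k}$. By inclusion of balls,

$$d(i,j)+2^l\le2^k\quad\Longrightarrow\quad T_{i,k}\ge2^{k-l}\,T_{j,l}\ \text{ and }\ \Gamma_{i,k}\ge\Gamma_{j,l}. \tag{5}$$

Let $\kappa_i$ be the least $k$ with $\Gamma_{i,k}\ge\Lambda$, and put

$$R_i=2^{\kappa_i},\qquad k_i=\kappa_i-3.$$

Since $i$ is the only node in $B(i,4)$, we have $k_i\ge0$.

Now scan $V$ in order of nondecreasing $R_i$. A node $u$ becomes a *hub* if neither the origin nor an earlier hub is within distance $8R_u$.

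**Lemma 3 (Radii and Hubs).**

1. *If $j\in V$ and $d(i,j)\le R_i/4$, then $R_j\ge R_i/2$.*
2. *Within distance $8R_i$ of $i$ there is the origin or a hub $u$ with $R_u\le R_i$.*
3. *The balls $B(u,4R_u)$ of the hubs are disjoint, and every node $j$ in such a ball has $R_j\ge R_u$.*

*Proof.* If the first statement failed, then $d(i,j)+R_j\le R_i/2$, and (5) would give $\Gamma_{i,\kappa_i-1}\ge\Lambda$. The second statement and the disjointness follow from the scan. Finally, let $j\in B(u,4R_u)$ have $R_j\le R_u/2$. The second statement, applied to $j$, puts the origin or an earlier hub within $8R_u$ of $u$, which is impossible. ∎

**Definition 5 (Ladder Policy).** A *claim* $(i,k)$ has center $i$, level $k$, ball $B(i,2^k)$ and price $p_{i,k}$.

- For $0\le k\le k_i$, the *timer claim* $(i,k)$ is present when $T_{i,k-1}\le A_i<T_{i,k}$. For each hub $u$, the *hub claim* $(u,\kappa_u+1)$ is always present.
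- A present claim $(i,k)$ is *eligible* if no present claim of lower level has its center within distance $2^{k+1}$ of $i$.
- Two eligible claims of the same level $k$ *conflict* if their centers are within distance $2^{k+1}$. Go through the eligible claims in a uniformly random order, drawn once and for all. *Select* each claim that conflicts with none selected before.

The object is stored at $o$ and at $z_{i,k}$ for each selected claim $(i,k)$. Requests and newly selected claims are served from the nearest copy, before the evictions of that instant.

For a fixed order, the stored set is a function of the current ages alone.

**Lemma 4 (Packing and Covering).** *For any vector of ages, the selected claims have disjoint balls, and every present claim $(i,k)$ has a stored copy within distance $4\cdot2^k$ of $i$.*

*Proof.* Two selected claims of levels $l\le k$ have centers more than $2^{k+1}$ apart, by eligibility if $l<k$ and by absence of conflict if $l=k$.

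For the second statement use induction on $k$. An eligible claim is selected or conflicts with a selected one, so it has a copy within $3\cdot2^k$. An ineligible claim is within $2^{k+1}$ of a present claim of lower level, which has a copy within $4\cdot2^{k-1}$. ∎

### 5.2 A Lower Bound for Every Schedule

Fix any schedule, with cost $J^*$ and measure $\mu$. Give each request $x=(i,t)$ a *weight* and a *box*:

$$w_x=\max_{0\le k\le k_i}p_{i,k}\min\{g_x,T_{i,k}\},\qquad Q_x=B(i,2^{k_i})\times\big(t-\min\{g_x,T_{i,k_i}\},\,t\big].$$

Let $U$ be the rate of $\sum_xw_x$. We have

$$\mu(Q_x)\ge w_x. \tag{6}$$

Indeed, fix $k\le k_i$. If the schedule has a copy in $B(i,2^k)$ throughout the last $\min\{g_x,T_{i,k}\}$ time units before $t$, it pays at least $p_{i,k}$ per unit time. Otherwise Lemma 1 gives $\mu(Q_x)\ge2^k\ge p_{i,k}T_{i,k}$.

Also $2^k\le Kw_x$ whenever $k\le k_i$ and $T_{i,k}\le g_x$. Hence

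$$\sum_{0\le k\le k_i:\ T_{i,k}\le g_x}2^k\le2Kw_x. \tag{7}$$

A clairvoyant can let one piece of cost serve many boxes. Independence limits how often this is possible. Let $Z_x$ be the number of nodes $j\ne i$ in $B(i,2^{k_i+2})$ that have a request in the window of length $T_{i,k_i+2}$ centered at $t$. Call $x$ *quiet* if $Z_x<4\Lambda$.

**Lemma 5 (Limited Sharing).**

1. *The sum of $\mu(Q_x)$ over quiet requests has rate at most $4\Lambda J^*$.*
2. *$U\le5\Lambda J^*$.*
3. *The sum of $w_x$ over the other requests has rate at most $\delta J^*$.*

*Proof.* Consider the boxes of quiet requests that contain a given point. They belong to different nodes, since the boxes of one node are disjoint in time. Choose among them $x=(i,t)$ with the largest $k_i$, and let $(j,s)$ be another. Then $d(i,j)\le2^{k_i+1}$, and by (5),

$$|s-t|<\max\{T_{i,k_i},T_{j,k_j}\}\le T_{i,k_i+2}/4.$$

So $j$ is counted in $Z_x$. The point therefore lies in at most $4\Lambda$ such boxes, which proves the first statement.

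Given $N_i$, the variable $Z_x$ is a sum of independent indicators with mean at most $\Gamma_{i,\kappa_i-1}<\Lambda$. Thus

$$\mathbb P(Z_x\ge4\Lambda\mid N_i)\le e^{-4\Lambda}e^{(e-1)\Lambda}\le e^{-2\Lambda}.$$

Since $w_x$ is determined by $N_i$, the requests that are not quiet carry weight at rate at most $e^{-2\Lambda}U$. By (6) and the first statement, $(1-e^{-2\Lambda})U\le4\Lambda J^*$, which gives the second. The third follows from $5\Lambda e^{-2\Lambda}\le e^{-\Lambda}\le\delta$, valid for $\Lambda\ge3$. ∎

### 5.3 Storage

The ladder policy looks at the past, whereas the clairvoyant's copies are there for the future. The next proof connects the two by evaluating the policy on residual times instead of ages.

**Lemma 6 (Storage).** *The ladder policy has $c\cdot\pi\le c\cdot\pi^*+6\delta J^*$.*

*Proof.* Fix the order. The total price of the selected claims is a function of the vector of ages. The vector of residual times has the same law, because both have independent coordinates with distribution functions $h_i$. So $c\cdot\pi$ is unchanged if claims are defined from residual times, as we do throughout this proof.

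Call a present claim *covered* at time $s$ if its ball contains a node of $C^*(s)$. Selected claims have disjoint balls, and each pays the lowest price in its ball. The selected claims that are covered therefore have total price at most $\sum_{z\in C^*(s)}c_z$. It remains to bound the average total price of all uncovered present claims by $6\delta J^*$.

*Timer claims.* For $x=(i,t)$, let $\rho_x$ be the integral, over the gap preceding $x$, of the price of the uncovered timer claims of $i$. Level $k$ contributes at most $p_{i,k}T_{i,k}=2^k/K$.

If $k$ is the highest level at which the claim is ever uncovered during this gap, then Lemma 1 gives $\mu(Q_x)\ge2^k$. Hence

$$\rho_x\le2\mu(Q_x)/K.$$

We also have $\rho_x\le3w_x$. The levels with $T_{i,k}\le g_x$ contribute at most $2w_x$ by (7). At most one further level occurs, and it contributes at most $p_{i,k}\,g_x\le w_x$.

Use the first bound for quiet requests and the second for the others. By Lemma 5, $\sum_x\rho_x$ has rate at most

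$$(8\Lambda/K+3\delta)J^*=4\delta J^*.$$

*Hub claims.* Let $u$ be a hub, $p$ the price of its claim, and $T=T_{u,\kappa_u}$. Then $T<\infty$ and $pT\le R_u/K$. Let $e_u$ be the expected fraction of time for which the claim is uncovered, and let $J_u$ be the expected mass of $\mu$ per unit time in its ball $B(u,2R_u)$. Clearly $p(1-e_u)\le J_u$.

Since $\Gamma_{u,\kappa_u}\ge\Lambda$, some node of $B(u,R_u)$ has a request in $(s,s+T]$ with probability at least $1-e^{-\Lambda}\ge1-\delta$. If this happens and the claim is uncovered at $s$, then Lemma 1 gives

$$\mu\big(B(u,2R_u)\times(s,s+T]\big)\ge R_u.$$

Averaging over $s$ yields $e_u\le\delta+TJ_u/R_u$. Therefore

$$pe_u\le\delta p+J_u/K\le\delta\,pe_u+(\delta+1/K)J_u,$$

and so $pe_u\le2\delta J_u$. The hubs' balls are disjoint, so they contribute at most $2\delta J^*$ in total. ∎

### 5.4 Traffic

We use the following result.

**Lemma 7 (Random Greedy Selection [7, Theorem 1]).** *Let two graphs differ by one vertex and its incident edges, and order the vertices uniformly at random. The expected number of other vertices that belong to exactly one of the two greedy maximal independent sets is at most 1.*

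**Lemma 8 (Traffic).** *The ladder policy has $W\le(488+40\Lambda)\cdot80\Lambda^2\delta^{-1}J^*$.*

*Proof.* Let $r_{i,k}$ be the rate of requests at $i$ with gap at least $T_{i,k}$. It bounds the rate at which $A_i$ reaches $T_{i,k}$. By (7) and Lemma 5,

$$Y:=\sum_i\sum_{k=0}^{k_i}2^kr_{i,k}\le2KU\le80\Lambda^2\delta^{-1}J^*.$$

*Serving requests.* A present claim of level 0 is always selected and stored at its center, so a request that finds it is free. A request that finds its node's timer claim at level $k\ge1$ costs at most $8\cdot2^{k-1}$ by Lemma 4, and is counted in $r_{i,k-1}$. A request that finds no timer claim costs at most $16R_i=128\cdot2^{k_i}$ by Lemmas 3 and 4, and is counted in $r_{i,k_i}$. Service therefore contributes at most $128Y$.

*Moving copies.* A claim of level 0 is newly selected only at a request of its center, at no further cost. If $(i,k)$ is newly selected and $k\ge1$, then $(i,k)$ or $(i,k-1)$ was present just before. By Lemma 4 the transfer costs at most $5\cdot2^k$.

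Let $f_{i,k}$ be the rate at which $(i,k)$ becomes eligible. It ceases to be eligible at the same rate. Eligibility does not depend on the order. Treating simultaneous changes one at a time, Lemma 7 shows that each change causes at most two new selections in expectation, at its own level. Moving copies thus contributes at most

$$20\sum_{(i,k):\,k\ge1}2^kf_{i,k}.$$

A claim can become eligible in three ways.

First, a timer claim $(i,k)$ may become present. This has rate at most $r_{i,k-1}$, and contributes at most $2Y$ to the sum.

Second, while the timer claim $(i,k)$ is present, a node $j\ne i$ with $d(i,j)\le2^{k+1}$ may cease to have a timer claim of level below $k$. Since $2^{k+1}\le R_i/4$, Lemma 3 gives $k_j\ge k-1$, so this happens when $A_j$ reaches $T_{j,k-1}$. By independence its rate is at most $r_{j,k-1}h_i(T_{i,k})$.

Fix $j$ and $k$, and let $I$ be the set of nodes $i$ with $k_i\ge k$ and $d(i,j)\le2^{k+1}$. If $I$ is nonempty, choose $i_0\in I$ maximizing $T_{i,k}$. Then $I\subseteq B(i_0,2^{k+2})$ and $k+2<\kappa_{i_0}$, so

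$$\sum_{i\in I}h_i(T_{i,k})\le\Gamma_{i_0,k+2}<\Lambda.$$

The second way therefore contributes at most $2\Lambda Y$.

Third, the claim of a hub $u$ may become eligible because a node $j\in B(u,4R_u)$ ceases to have a timer claim of level at most $\kappa_u$. This happens when $A_j$ reaches $T_{j,l}$ with $l=\min\{\kappa_u,k_j\}$. By Lemma 3, $2^{\kappa_u+1}\le16\cdot2^l$, and each $j$ belongs to at most one such ball. The contribution is at most $16Y$.

Altogether $W\le128Y+20(18+2\Lambda)Y=(488+40\Lambda)Y$. ∎

### 5.5 General Results

Lemmas 6 and 8 prove the following theorem.

**Theorem 2 (Arbitrary Prices).** *There is a universal constant $C_0$ such that, for every network and requests as in Definition 1, all positive prices and all $\delta\in(0,1/8]$, the ladder policy satisfies*

$$c\cdot\pi\le c\cdot\pi^*+6\delta\,(c\cdot\pi^*+W^*),\qquad W\le b(\delta)\,(c\cdot\pi^*+W^*)$$

*against every schedule, where $b(\delta)=C_0\,\delta^{-1}\ln^3(1/\delta)$.*

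We can now remove the prices. For $\varepsilon\in(0,1]$ define

$$\beta(\varepsilon)=8\,b(\varepsilon/8)=64\,C_0\,\varepsilon^{-1}\ln^3(8/\varepsilon).$$

**Theorem 3 (Memory Budgets).** *Consider a network and requests as in Definition 1, and positive budgets $M_i$ and $W_0$. Suppose that some schedule, possibly clairvoyant, has $\pi_i^*\le M_i$ for all $i$ and $W^*\le W_0$. Then for every $\varepsilon\in(0,1]$ there is an online policy with*

$$\pi_i\le(1+\varepsilon)M_i\ \text{ for all }i\in V,\qquad W\le\beta(\varepsilon)\,W_0.$$

*It consists of one initial random choice among at most $n+2$ ladder policies.*

*Proof.* Put $\delta=\varepsilon/8$ and $b=b(\delta)$. Let $\mathcal A\subset\mathbb R^{n+1}$ be the convex hull of the vectors $(\pi,W)$ of the ladder policies for all positive prices. Suppose that $\mathcal A$ misses the open convex set

$$\{(y,w):\ y_i<(1+8\delta)M_i\text{ for all }i,\ \ w<8bW_0\}.$$

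By separation there is a nonzero, nonnegative vector $(a,\gamma)$ such that

$$a\cdot\pi+\gamma W\ge(1+8\delta)\,a\cdot M+8b\gamma W_0\qquad\text{on }\mathcal A. \tag{8}$$

Add $\eta>0$ to every coordinate of $(a,\gamma)$ to obtain $(a',\gamma')$. Theorem 2 with prices $c=\delta a'/(b\gamma')$ gives a ladder policy with

$$a'\cdot\pi\le(1+6\delta)\,a'\cdot M+6b\gamma'W_0,\qquad \gamma'W\le\delta\,a'\cdot M+b\gamma'W_0.$$

For this policy the left side of (8) is at most $(1+7\delta)\,a'\cdot M+7b\gamma'W_0$. This contradicts (8) for small $\eta$, because the budgets are positive and $(a,\gamma)\ne0$. So $\mathcal A$ meets the open set, and Carathéodory's theorem bounds the number of policies. ∎

Since every node's budget is controlled separately, the theorem can be summed over objects.

**Corollary 2 (Many Objects and Hard Capacities).** *Consider finitely many unit-size objects, each with requests as in Definition 1. Suppose that a clairvoyant stores on average at most $M_i>0$ objects at node $i$ and has total traffic at most $W_0>0$. Let $\varepsilon\in(0,1]$.*

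1. *An online policy stores on average at most $(1+2\varepsilon)M_i$ objects at each $i$, with traffic at most $2\beta(\varepsilon)W_0$.*
2. *If the objects are requested independently, an online policy never stores more than $L_i=(1+3\varepsilon)M_i+1$ objects at $i$, with traffic at most*

$$2\beta(\varepsilon)W_0+\lambda D\,n\,(3+\log_2\Delta)\Big(1+\sum_iL_i\Big)\exp\big(-\varepsilon^2\min_iM_i/7\big).$$

*Here $\lambda$ is the total request rate, $D$ is the largest distance between nodes, and $\Delta$ is the ratio of $D$ to the smallest distance.*

The proof is in Appendix A.

### 5.6 Necessity of the Assumptions

**Proposition 1 (Lower Bounds).**

1. *Already for one node with Poisson requests, no online policy can satisfy Theorem 3 in general with a traffic factor below $\ln(1/\varepsilon)$.*
2. *For every $\alpha\ge1$ and integer $L\ge1$, there are a network with $n\le4^L$, jointly stationary but dependent Poisson streams, and positive budgets $M_i,W_0$ met by a clairvoyant, such that every online schedule with $\pi_i\le\alpha M_i$ for all $i$ has $W\ge LW_0/8$.*

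The proof is in Appendix B.

## 6. Conclusion

For independent stationary requests and symmetric links, timers solve the placement problem raised in [4] up to a factor $1+\varepsilon$ in average memory at each node and a factor depending only on $\varepsilon$ in traffic. The guarantee holds against a clairvoyant and requires no description of the miss processes. With equal storage prices, the factors 6 and 10 are achieved by very simple policies.

Several questions remain. The constant $C_0$ is large, and the best dependence on $\varepsilon$ lies between $\log(1/\varepsilon)$ and $\varepsilon^{-1}\log^3(1/\varepsilon)$. For given prices, the ladder policy is built from $O(n^2(1+\log\Delta))$ void probabilities, but Theorem 3 only proves that a suitable mixture of prices exists. We also have not treated transfer delays or one-way links.

## Appendix

### A. Proof of Corollary 2

Apply Theorem 3 to each object. As budgets, use its occupancies and traffic under the clairvoyant, each increased by a sufficiently small positive number. Summing over the objects proves the first statement.

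For the second, simulate these policies with independent random choices. Call a time *overloaded* if some node $i$ holds more than $L_i$ objects in the simulation. Outside overloads, follow the simulation. During an overload, keep all caches empty and serve requests from the origin. When it ends, load the simulated contents from the origin.

An *event* of an object is a request, or the moment at which an age $A_i$ reaches some $T_{i,k}$ with $0\le k\le k_i$. Since $\kappa_i<4+\log_2\Delta$, each request leads to at most $3+\log_2\Delta$ events. Extra traffic arises only at events immediately preceded by an overload, and is at most $D(1+\sum_iL_i)$ for each.

At such an event, the other objects number more than $(1+3\varepsilon)M_i$ at some node $i$. Their number is a sum of independent indicators, independent of the object concerned, with mean at most $(1+2\varepsilon)M_i\le3M_i$. By Bernstein's inequality it exceeds $(1+3\varepsilon)M_i$ with probability at most

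$$\exp\Big(-\frac{\varepsilon^2M_i^2}{2(3M_i+M_i/3)}\Big)\le e^{-\varepsilon^2M_i/7}.$$

A union bound over the nodes completes the proof. ∎

### B. Proof of Proposition 1

*First statement.* Let $\varepsilon<1$ and $T=\ln(1/\varepsilon)$. Take one node at distance 1 from the origin, with Poisson requests of rate 1. A clairvoyant that keeps the object exactly during gaps shorter than $T$ has

$$\pi^*=1-(1+T)\varepsilon,\qquad W^*=\varepsilon.$$

Use these as budgets. Since Poisson arrivals see time averages, an online schedule misses at rate $1-\pi$. If $\pi\le(1+\varepsilon)\pi^*$, then $W\ge1-\pi^*-\varepsilon=TW^*$.

*Second statement.* We randomize the construction of [17]. Let $G_0$ be an edge of length 1 with one end at $o$. Obtain $G_l$ from $G_{l-1}$ by replacing each edge with two parallel paths, each made of two edges of length $2^{-l}$. The network is $G_L$.

A *burst* first requests the far end of $G_0$. It then refines a path through stages $l=1,\dots,L$. For each of the $2^{l-1}$ edges of the current path, it chooses one of the two replacement paths uniformly and requests its midpoint. The requests of a burst are equally spaced, in a fixed order, within a time $\eta$. Independent bursts start at the points of a Poisson process of rate 1. Each node can appear at only one position in a burst, so its stream is Poisson.

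A clairvoyant sends the object along the final path and keeps it there for time $\eta$. It meets the budgets $M_i=\eta$ and $W_0=1$.

Consider an online schedule with $\pi_i\le\alpha\eta$. The bursts that find no copy in $V$ and overlap no other burst have rate at least $1-n\alpha\eta-2\eta$, which is at least $1/2$ for small $\eta$. This property is independent of a burst's own random choices. Within such a burst, route transfers along shortest paths, and let $Z$ be the total length of the edges used. After each request, the used edges connect it to $o$.

Before a request of stage $l$, let $y_1,y_2$ be the lengths already used in the two subgraphs of $G_L$ grown from the two candidate paths. If path $q$ is chosen, its subgraph must afterwards contain used edges of length at least $2^{-l}$. The newly used length is thus at least $2^{-l}-y_q$. Since $q$ is uniform and independent of $(y_1,y_2)$,

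$$\mathbb E\big[\text{newly used length}+y_{3-q}\big]\ge2^{-l}.$$

Sum over all requests of all stages. The newly used lengths add up to at most $Z$. So do the terms $y_{3-q}$, because the subgraphs that were not chosen are edge-disjoint. Hence $2\,\mathbb EZ\ge L/2$, and $W\ge L/8$. ∎
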